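# Lifted Proximal Operator Machines Need a Tower of Exponentials of Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the running time of the lifted proximal operator machine (LPOM) depends on the depth $N$ of the network. LPOM replaces backpropagation by convex subproblems in order to escape vanishing and exploding gradients. We prove that, with exact full-batch updates, its iteration count can be a *tower of exponentials of height proportional to $N$*, and that this happens *from standard initializations*. For orthogonally initialized linear networks of any width that have to learn their features, the height is $\Theta(N)$, while gradient descent needs only $O(N^2)$ steps. For Xavier-initialized linear networks of width one, the height is $(1/2+o(1))N$ with probability at least $1/2-o(1)$. In the worst case, a tower of height $N-3$ occurs for every common activation function, including sigmoid, tanh, and ReLU. The cause is a cascade in which each weight grows like the logarithm of the preceding one.

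## Introduction

Deep neural networks are usually trained by gradient descent, and depth can make this slow because gradients shrink or grow geometrically across the layers. Shamir (2019) quantified the cost for a product of $N$ scalar weights. From standard random initializations, gradient descent needs $\exp(\Omega(N))$ iterations, and under mild conditions $\exp(\tilde O(N))$ iterations suffice.

Lifted methods were developed largely to remove this cost. They treat the activations as free variables, penalize violations of the layer equations, and minimize block by block (Carreira-Perpiñán and Wang 2014; Zhang and Brand 2017; Askari et al. 2018). The LPOM of Li, Fang, and Lin (2019) makes every block subproblem convex for any non-decreasing activation function. Its updates never differentiate the activation function, and its authors conclude that it avoids vanishing and exploding gradients. This raises a basic question: how many iterations does LPOM need to train a network of depth $N$?

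We show that the answer is not bounded by any fixed number of nested exponentials. Write $\exp^{(k)}$ and $\log^{(k)}$ for $k$-fold iterates, and $\log^*T$ for the least $k$ with $\log^{(k)}T\le1$. Our contributions are as follows.

- For orthogonally initialized linear networks on whitened data, halving the error left by the initial features takes a tower of height $\Theta(N)$. Gradient descent from the same point takes $O(N^2)$ steps. With noisy labels, the error of LPOM after $t$ iterations is at least $1/\log^{(\lfloor cN\rfloor)}t$ for all large $t$ (Theorem 4).
- For width-one networks whose gradients vanish at initialization, we find the exact height: $\log^*T=(1/2+o(1))N$ (Theorem 5).
- For every activation function that is smooth and has positive slope somewhere, three samples can stall LPOM for $\exp^{(N-3)}(100)$ iterations, however many sweeps over the activations it makes (Theorem 6). Five layers already give $e^{e^{100}}$.

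The first two results follow from a global upper bound (Theorem 2) and a general lower bound (Theorem 3). The latter also shows that the LPOM objective decreases like $O(1/t)$ throughout the stall.

We use the least-square loss, fixed penalty parameters, and no regularization, as in the experiments of Li, Fang, and Lin (2019). Unlike those experiments, we use the full batch and solve each subproblem exactly. We make no claim about mini-batches or about wide nonlinear networks with random weights.

## Related Work

Let $X_0\in\mathbb R^{n_0\times m}$ hold $m$ samples and let $Y$ hold their labels. The training problem is
$$
\min_{\{W_j\}}\ \tfrac12\|\phi(W_N\,\phi(\cdots\phi(W_1X_0)\cdots))-Y\|_F^2, \tag{1}
$$
where $\phi$ is non-decreasing and Lipschitz continuous. LPOM replaces (1) by
$$
\min_{\{W_j\},\{X_j\}}\ \tfrac12\|X_N-Y\|_F^2+\sum_{j=1}^N\mu_j\,\mathbf 1^TB(X_j,W_jX_{j-1})\mathbf 1, \tag{2}
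$$
where $\mu_j>0$, and the penalty
$$
B(x,s)=\int_{\phi(s)}^x\big(\phi^{-1}(v)-s\big)\,dv\ \ge 0
$$
acts element-wise. Gu, Askari, and El Ghaoui (2020) proposed a closely related model. If $\phi$ is the identity, then $B(x,s)=\frac12(x-s)^2$ and (2) is the objective of the method of auxiliary coordinates (Carreira-Perpiñán and Wang 2014). So our results on linear networks also apply to that method when its penalty is fixed.

Zeng et al. (2019) proved that proximal block coordinate descent on quadratic-penalty objectives converges to a critical point, assuming coercivity or a convergent subsequence. Their $O(1/t)$ rate concerns subgradients of the lifted objective, not the loss (1). Akiyama (2025) proved convergence to global minima on linearly independent inputs. That algorithm departs from block minimization: it clips the initial singular values and takes exponentially small steps in the inner weights.

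Liu, Gu, and Ng (2025) pointed out that a small lifted objective need not mean a small loss, observed this numerically, and proposed weight-dependent penalties. For linear predictive coding networks, Innocenti et al. (2024) showed that minimizing over the activations leaves a rescaled least-square loss. The activation step in Theorem 1 is the scalar case of their computation. Oliviers, Lominadze, and Bogacz (2026) analyzed pseudo-inverse weight updates in that model, for batches no larger than the width.

None of these works bounds the time that exact block minimization needs to reduce (1). We know of no earlier tower-type bound for a lifted method.

## LPOM as a Chain of Resistors

### The Algorithm

A *sweep* minimizes (2) over $X_1,X_2,\dots,X_N$ in turn, in the order used by Li, Fang, and Lin (2019). Theorem 6 allows any positive number of sweeps per iteration. The other theorems concern Algorithm 1, which solves the activation step completely. For linear networks this is the limit of repeated sweeps.

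> **Algorithm 1: Exact LPOM**
>
> **for** $t=0,1,2,\dots$ **do**
> 1. Minimize (2) over $\{X_j\}_{j=1}^N$ with the weights fixed.
> 2. Minimize (2) over $\{W_j\}_{j=1}^N$ with the activations fixed.

Let $\Pi$ project row vectors orthogonally onto the row space of $X_0$. Then $Y^*=\Pi Y$ is the least-square prediction, which is the best output of any linear network. Let $T(\varepsilon)$ be the number of iterations after which the network's forward pass first comes within $\varepsilon$ of $Y^*$ in spectral norm.

### Reformulation by Resistances

A *chain* is a network with one neuron in each layer after the input. Its labels form a row vector $y$ with $\|y\|=1$, and $y^*=\Pi y$. Its parameters are the vector $z=W_1X_0$, with $\langle z,y\rangle>0$, and scalar weights $w_2,\dots,w_N>0$. We allow two kinds of activation function:

- $\phi$ is the identity, and the data are arbitrary.
- $\phi(s)=s$ for $s\ge0$ (ReLU, leaky ReLU, ELU), and $z>0$, $y\ge0$, $y^*\ge0$ element-wise.

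Let $g_j=w_{j+1}\cdots w_N$ be the gain from layer $j$ to the output, with $g_N=1$. The output is $f=g_1z$ and the residual is $r=y-f$. Define the *resistances*
$$
G_j=g_j^2/\mu_j\quad(1\le j\le N),\qquad G_{N+1}=1,\qquad S=\sum_{j=1}^{N+1}G_j,
$$
and put
$$
p_j=G_j/S,\qquad P_j=p_1+\dots+p_j,\qquad u_j=f+P_jr,\qquad E=\|r\|^2/S.
$$
Here $P_0=0$. A prime marks the value after one iteration.

**Theorem 1.** *On a chain, Step 1 of Algorithm 1 gives $X_j=u_j/g_j$ and the objective value $E/2$. Step 2 gives the chain*
$$
z'=(1-p_1)z+\frac{p_1}{g_1}y^*,\qquad w_j'=\kappa_jw_j\quad(2\le j\le N), \tag{3}
$$
*where*
$$
\kappa_j=\frac{\langle u_j,u_{j-1}\rangle}{\|u_{j-1}\|^2}=1+p_j\frac{\langle r,u_{j-1}\rangle}{\|u_{j-1}\|^2}\quad(1\le j\le N). \tag{4}
$$

*Proof.* First let $\phi$ be the identity. Put $e_1=g_1(X_1-z)$, $e_j=g_j(X_j-w_jX_{j-1})$ for $2\le j\le N$, and $e_{N+1}=y-X_N$. The objective is $\frac12\sum_j\|e_j\|^2/G_j$, and the only constraint on the $e_j$ is $\sum_je_j=r$. So the unique minimizer is $e_j=p_jr$. Step 2 consists of least-square regressions, which give (3). Any two points of the segment $[f,y]$ have positive inner product, so $\kappa_j>0$. The conditions on $z$ are preserved by (3).

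For the second kind of chain, write $x_+=\max(x,0)$ and $x_-=\min(x,0)$. Since $B(x,s)=\int_0^x\phi^{-1}+\int_0^s\phi-xs$,
$$
B(x,s)\ge B(x_+,s_+)+B(x_-,s_-)\ge\tfrac12(x_+-s_+)^2,
$$
with equality for $x,s\ge0$. Hence the objective is at least the quadratic objective at the positive parts of the activations. The quadratic minimizer is positive, so Step 1 is unchanged. Each weight subproblem is convex and agrees with the quadratic one near the latter's solution. So Step 2 is unchanged too. $\square$

### Why a Tower Appears

This paragraph is heuristic and is not used in the proofs. The residual divides among the layers as a voltage divides among resistors in series. Suppose that one layer $k$ holds almost all the resistance and that the $\mu_j$ are equal. For $j>k$ we have $u_{j-1}\approx y$, so an iteration increases $\log w_j^2$ by about $2\langle r,y\rangle G_j/S$. Since $G_j=w_{j+1}^2G_{j+1}$, it increases $w_{j+1}^2$ by the same amount. Thus
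$$
w_{k+1}^2\sim t,\qquad w_{k+2}^2\sim\log t,\qquad w_{k+3}^2\sim\log\log t,\quad\dots
$$
By (3), the total progress of the first layer is $\sum_tG_1/S$. This is proportional to the growth of $\log w_N^2$, the slowest quantity in the cascade.

To prove a lower bound we must show that the resistance never drifts to the output and that $G_1$ stays bounded, over the whole stall. Lemmas 2 and 3 in the Supplementary Material do this without assuming that any one layer dominates.

## Iteration Complexity of LPOM

Let $\rho=\|f\|$, and let $\theta$ be the angle between $f$ and $y$. A chain is *$\delta$-regular* if $\delta\le\rho\le1$ and $\cos\theta\ge\delta$. Let $d$ be the distance from $y^*$ to the line through $z$. Its initial value $d_0$ is the smallest error attainable without changing the first layer. The proofs of Theorems 2–6 are in the Supplementary Material.

### Upper and Lower Bounds for Chains

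LPOM does eventually reach any accuracy.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\Lambda\ge\max(2,N,1/\varepsilon)$. If the initial chain is $(1/\Lambda)$-regular and $1/\Lambda\le G_j\le\Lambda$ for all $j$, then*
$$
T(\varepsilon)\le\exp^{(N+C)}(\Lambda).
$$

A tower is unavoidable whenever many late layers together hold a small share of the resistance.

**Theorem 3.** *For every $\delta\in(0,1)$ there are $q,C>0$, depending only on $\delta$, with the following property. Suppose that the initial chain is $\delta$-regular and that, for some $J\ge1$ and $C\le h\le N-J$,*
$$
1-P_J\le q,\qquad G_j\ge\delta G_1\quad(J<j\le J+h).
$$
*If $0<\varepsilon\le d_0/2$ and $\max(\varepsilon,\|y-y^*\|)\ge\delta$, then*
$$
T(\varepsilon)\ge\exp^{(h-C)}(d_0/\varepsilon).
$$
*Meanwhile $E_t\le C\mu_N/t$ for $1\le t\le T(\varepsilon)$.*

### Orthogonal Initialization

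Consider a linear network of any width, with whitened data: $X_0X_0^T=I$ and $YY^T=I$. Assume that either there is one output, with arbitrary labels, or $Y=Y^*$. Initialize $W_1$ with orthonormal rows, $W_2,\dots,W_{N-1}$ as orthogonal matrices, and $W_N=0$. This combines the orthogonal initialization of Saxe, McClelland, and Ganguli (2014) with the zero output layer of Wu, Wang, and Ma (2019).

Let $Z=W_1X_0$. We require that $YZ^T$ has full row rank and that the initial features are not already sufficient:
$$
d_0:=\|Y^*-YZ^TZ\|_2>0.
$$
Both conditions hold for almost every $W_1$, provided that $Y^*\ne0$ and the width is at least the number of outputs and less than $n_0$.

**Theorem 4.** *Fix such $X_0,Y,W_1$, and let all $\mu_j$ equal a fixed $\mu>0$. There are $c,C>0$ such that the following hold for all $N\ge C$ and $0<\varepsilon\le d_0/2$.*

1. *$\exp^{(\lfloor cN\rfloor)}(1)\le T(\varepsilon)\le\exp^{(N+C)}(N+1/\varepsilon)$.*
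2. *If $Y\ne Y^*$, then $T(\varepsilon)\ge\exp^{(\lfloor cN\rfloor)}(1/\varepsilon)$.*
3. *Gradient descent on (1) from the same weights, with step size $c/N^2$, reaches error $\varepsilon$ in $CN^2\log(1/\varepsilon)$ steps.*

So gradient descent has no difficulty with depth here. The obstacle is created by LPOM itself.

### Xavier Initialization

We next consider gradients that do vanish, which is the situation LPOM was designed for.

**Theorem 5.** *Fix the data, the vector $z$, and $0<\varepsilon<d_0/2$. Consider chains of depth $N\to\infty$ such that, for some $\lambda>0$ and uniformly in $j$,*
$$
\log g_j=-\lambda(N-j)+o(N),\qquad\log\mu_j=o(N). \tag{5}
$$
*Then $\log^*T(\varepsilon)=(1/2+o(1))N$.*

In width one, Xavier initialization (Glorot and Bengio 2010) draws the $w_j$ independently from a centered uniform or Gaussian law of variance one. Then $\lambda=-\mathbb E\log|w_j|>0$ by Jensen's inequality, and the strong law of large numbers gives (5) for the $|w_j|$, in probability.

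In a linear network, changing the signs of hidden neurons makes every $w_j$ positive. The result is a chain whenever the initial output is positively correlated with $y$, which has probability $1/2$. So Theorem 5 applies with probability $1/2-o(1)$. Note that no subexponential choice of the penalty parameters changes the height.

### General Activation Functions

**Theorem 6.** *Let $\phi$ be continuously differentiable near a point where $\phi'>0$. Let $N\ge3$ and $\mu_j=\mu>0$. There are three samples, which a width-one network with biases can fit exactly, and initial weights, biases, and activations with the following property. If each iteration makes one or more sweeps and then minimizes over the weights and biases, the error $\|f-y\|$ stays above $90\%$ of its positive initial value for $\exp^{(N-3)}(100)$ iterations.*

This covers all six activation functions tabulated by Li, Fang, and Lin (2019). The construction keeps each neuron in an interval where $\phi$ is nearly affine, so the stall has nothing to do with saturation or dead neurons.

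### Removing the Tower

On chains, the tower disappears if the resistances are kept equal. Before each iteration, reset $\mu_j=g_j^2$. These are the penalty weights of Liu, Gu, and Ng (2025), here frozen during the iteration. Then $p_j=1/(N+1)$ for all $j$. If $y=y^*$ and $\rho\le1$, Lemma 1 below gives
$$
\tan\theta'\le\frac{N+1}{N+2}\tan\theta,\qquad 1-\rho'\le\frac{1-\rho}{N+1}+(1-\cos\theta).
$$
So $O\big(N\log((2+\tan\theta_0)/\varepsilon)\big)$ iterations reach error $\varepsilon<1$, however small the initial weights are.

## Conclusions

Convex subproblems and derivative-free updates do not remove the cost of depth. With fixed penalties, exact LPOM can need a tower of exponentials of iterations where gradient descent needs polynomially many, and its objective gives no warning. The height of the tower is linear in the depth for orthogonal initialization and asymptotically half the depth for Xavier chains. It remains open how mini-batches and weight decay change this picture, and whether equalizing the resistances gives polynomial time for wide nonlinear networks.

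## Supplementary Material

### Basic Estimates

Consider a chain with $\rho\le1$. Then $\|u_j\|\le1$ and $\|r\|^2\le2$. We use the following notation.

- $K_j=g_j'/g_j=\kappa_{j+1}\cdots\kappa_N$ for $1\le j\le N$, and $K_{N+1}=1$.
- $\omega$ is the angle between $z$ and $y^*$. Thus $\cos\theta=\|y^*\|\cos\omega$ and $d=\|y^*\|\sin\omega$.
- $b=|\langle r,f\rangle|=\rho\,|\cos\theta-\rho|\le1$. Thus $\|f-y^*\|^2=d^2+(b/\rho)^2$.
- $v_1=\Pi r$, $v_{N+1}=0$, and for $2\le j\le N$, $v_j$ is the projection of $r$ onto the line through $u_{j-1}$.

**Lemma 1.** *The following hold.*

*(a) For $1\le j\le N$, $\ \|u_N\|\cos\theta\le K_j\|u_j\|\le\|u_N\|$. Also $(1-P_N)\rho+P_N\cos\theta\le\rho'\le1$.*

*(b) $\ \|z'\|\le(1+p_1/\rho)\|z\|$, $\quad\tan\omega'\le\dfrac{\tan\omega}{1+p_1\|y^*\|}$, $\quad d'\ge\dfrac{1-p_1}{1+p_1/\rho}\,d$.*

*(c) $\ S(E-E')=V+U$, where*
$$
V=\sum_jp_j\|v_j\|^2,\qquad U=\sum_jp_j\|r-v_j-K_j\bar r\|^2,\qquad\bar r=\frac{\sum_jp_jK_j(r-v_j)}{\sum_jp_jK_j^2}.
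$$

*(d) $\ V\ge P_Nb^3/6$.*

*Proof.* (a) Let $\theta_j$ be the angle between $u_{j-1}$ and $u_j$. These angles sum to at most $\theta<\pi/2$, and $\kappa_j=\|u_j\|\cos\theta_j/\|u_{j-1}\|$. A product of their cosines is at least the cosine of their sum, which gives the first claim. Next, $\rho'=K_1\|\Pi u_1\|$ and $\kappa_1\rho\le\|\Pi u_1\|\le\|u_1\|$. So $\rho'\le\|u_N\|\le1$, and
$$
\rho'\ge\|u_N\|\prod_{j=1}^N\cos\theta_j\ge\frac{\langle u_N,f\rangle}{\rho}=(1-P_N)\rho+P_N\cos\theta.
$$

(b) By (3), $z'/\|z\|=(1-p_1)z/\|z\|+(p_1/\rho)y^*$. This vector has norm at most $1+p_1/\rho$. Its component along $y^*$ is $(1-p_1)\cos\omega+p_1\|y^*\|/\rho$, and its orthogonal component has norm $(1-p_1)\sin\omega$. All three claims follow.

(c) With the new weights and the old activations, the vectors $e_j$ in the proof of Theorem 1 equal $K_jp_j(r-v_j)$. They sum to $r'$. Also $S'=S\sum_jp_jK_j^2$. Expanding the squares gives $U=\sum_jp_j\|r-v_j\|^2-SE'=\|r\|^2-V-SE'$.

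(d) For $j\le N$ we have $\|v_j\|\ge|\langle r,u_{j-1}\rangle|\ge b-2P_{j-1}$. Hence
$$
V\ge\int_0^{P_N}(b-2s)_+^2\,ds\ge P_N\int_0^1(b-2s)_+^2\,ds=P_Nb^3/6.\qquad\square
$$

By (a) and (b), $\theta$ never increases, and a $\delta$-regular chain stays $\delta$-regular. On such a chain $\|u_j\|\ge\langle u_j,y\rangle\ge\delta^2$, so
$$
\kappa_j\ge\delta^3,\qquad|\kappa_j-1|\le\delta^{-2}p_j\|v_j\|. \tag{6}
$$

### Proof of Theorem 2

Let $T\le T(\varepsilon)$ be finite and put $\tau=\sum_{t<T}1/S_t$. We first show that
$$
\tau\le\exp(\Lambda^{O(1)}). \tag{7}
$$

Consider the iterations with $d_t>\varepsilon/2$, and let $\sigma_t=\sum_{s<t}p_1(s)$. Lemma 1(b) gives $d_t\le\tan\omega_t\le\Lambda e^{-\sigma_t/(2\Lambda)}$, so $\sigma_t\le\Lambda^{O(1)}$. Since $G_1=\rho^2/(\mu_1\|z\|^2)$, it also gives $G_1(t)\ge\Lambda^{-3}e^{-2\Lambda\sigma_t}$. As $1/S=p_1/G_1$, these iterations contribute at most $\exp(\Lambda^{O(1)})$ to $\tau$.

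In the other iterations, $d_t\le\varepsilon/2$ and $\|f_t-y^*\|>\varepsilon$, so $b_t\ge1/(2\Lambda^2)$. Also $P_N\ge G_N/(1+G_N)\ge1/(1+\Lambda)$, because $G_N$ is constant. By Lemma 1(d), $V_t\ge\Lambda^{-O(1)}$. By Lemma 1(c), $\sum_tV_t/S_t\le E_0\le2$. So these iterations contribute at most $\Lambda^{O(1)}$, and (7) follows.

Now let $H_j=\sum_{t<T}(1-P_j(t))$. Then $H_N=\tau$ and $H_0=T$. By (6), $\kappa_i\le\exp(2\Lambda^2p_i)$, so $G_j(t)\le\Lambda\exp(4\Lambda^2H_j)$ for $t<T$. Therefore
$$
H_{j-1}=H_j+\sum_{t<T}\frac{G_j(t)}{S_t}\le H_j+\tau\Lambda\exp(4\Lambda^2H_j).
$$
For some $A\le\exp(\Lambda^{O(1)})$ with $A\ge2$, we thus have $H_N\le A$ and $H_{j-1}\le Ae^{AH_j}$. This implies $AH_{j-1}+A^2\le\exp(AH_j+A^2)$, and so
$$
H_j\le\exp^{(N-j)}(2A^2)\le\exp^{(N-j+C)}(\Lambda). \tag{8}
$$
Taking $j=0$ proves the theorem. $\square$

### Proof of Theorem 3

In this subsection, the positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $\delta$. Fix $1\le J<N$. Call $j$ a *tail index* if $J<j\le N$, and put
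$$
Q=1-P_J,\qquad R=\sum_{J<j\le N}p_j\le Q.
$$
The first lemma shows that the resistance cannot move into the tail.

**Lemma 2.** *There is $q_0\in(0,1/2]$, depending only on $\delta$, with the following property. If the chain is $\delta$-regular, $\|r\|\ge\delta$, and $Q\le q_0$, then:*

*(a) $\kappa_j\ge e^{cp_j}$ and $\|v_j\|\ge c$ for every tail index $j$;*

*(b) $Q'\|r'\|^2\le Q\|r\|^2$.*

*Proof.* Let $a=\langle r,y\rangle$. Since $\rho\le1$, we have $\|r\|^2\le2a$, so $\delta^2/2\le a\le1$. For a tail index, $u_{j-1}=y+O(Q)$, and hence
$$
v_j=ay+O(Q),\qquad\log\kappa_j=ap_j(1+O(Q)). \tag{9}
$$
This proves (a) for small $q_0$.

For (b), note that $Q\|r\|^2=E\sum_{j>J}G_j$. By (9), each tail index has $K_j^2=1+2a(1+O(Q))\sum_{j<i\le N}p_i$. Since $2\sum_{J<j<i\le N}p_jp_i\le R^2\le RQ$, an iteration multiplies $\sum_{j>J}G_j$ by
$$
\frac1Q\sum_{j>J}p_jK_j^2\le1+aR(1+O(Q))\le1+\tfrac32aR.
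$$
By Lemma 1(c), it multiplies $E$ by $1-(V+U)/\|r\|^2$. So it suffices to show that
$$
V+U\ge\tfrac32a\|r\|^2R. \tag{10}
$$

If $V\ge3R$, then (10) holds because $a\|r\|^2\le2$. Otherwise $V<3Q$, and the Cauchy–Schwarz inequality gives $\sum_jp_j\|v_j\|\le\sqrt{3Q}$. By (6), *every* $K_j$ is then $1+O(\sqrt Q)$, and so $\bar r=r+O(\sqrt Q)$. By (9), each tail index contributes $p_j(a^2+O(\sqrt Q))$ to $V$ and also to $U$.

Finally, Lemma 1(d) gives $b=O(Q^{1/3})$, so $a=\|r\|^2+\langle r,f\rangle=\|r\|^2+O(Q^{1/3})$. Hence
$$
V+U\ge2a\|r\|^2R\,\big(1-O(Q^{1/3})\big),
$$
which implies (10) for small $q_0$. $\square$

The second lemma shows that the early layers cannot gain resistance.

**Lemma 3.** *There is $q>0$, depending only on $\delta$, with the following property. Suppose that the initial chain is $\delta$-regular, $Q_0\le q$, and $P_L(0)\le R_0$ for some $L\ge1$. Suppose that $\|r_t\|\ge\delta$ for all $t<T$. Then Lemma 2 applies at every $t<T$, and*
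$$
G_j(t)\le2\delta^{-2}G_j(0)\quad(j\le L,\ t\le T),\qquad E_t\le C\mu_N/t\quad(1\le t\le T).
$$

*Proof.* Take $q\le\delta^2q_0/2$. By Lemma 2(b) and induction, $Q_t\le2\delta^{-2}q\le q_0$ for $t<T$.

Let $\beta=R_0S_0$, so that $\beta\ge G_N=1/\mu_N$. By Lemma 2(a), the tail resistances never decrease, and
$$
V_t\ge cR_t\ge c\beta/S_t\ge c\beta E_t/2. \tag{11}
$$
Lemma 1(c) now gives $E_t-E_{t+1}\ge c\beta E_t^2$. Thus $1/E_t\ge c\beta t$, which is the bound on $E_t$.

By Lemma 1(d) and (11), $b_t\le CV_t^{1/3}\le CV_t(\beta E_t)^{-2/3}$. Using Lemma 1(c) again,
$$
\sum_{t<T}\frac{b_t}{S_t}\le C\beta^{-2/3}\sum_{t<T}\frac{E_t-E_{t+1}}{E_t^{2/3}}\le3C\beta^{-2/3}E_0^{1/3}=O\Big(\frac1{S_0R_0^{2/3}}\Big). \tag{12}
$$

Let $\zeta_j=\|z\|w_2\cdots w_j$, so that $G_j=\rho^2/(\mu_j\zeta_j^2)$. Since $\|z'\|/\|z\|=\|\Pi u_1\|/\rho\ge\kappa_1$, we have $\zeta_j'/\zeta_j\ge\kappa_1\cdots\kappa_j$. Moreover $\langle r,u_{i-1}\rangle\ge-b$, so (4) and (6) give $\log\kappa_i\ge-Cp_ib$.

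Suppose that the claimed bounds on $G_1,\dots,G_L$ hold before time $t$. Then for $j\le L$, (12) gives
$$
\log\frac{\zeta_j(0)}{\zeta_j(t)}\le C\sum_{s<t}P_L(s)\,b_s\le2\delta^{-2}C\,P_L(0)S_0\sum_{s<t}\frac{b_s}{S_s}=O(R_0^{1/3})=O(q^{1/3}).
$$
For small $q$ we get $\zeta_j(t)^2\ge\zeta_j(0)^2/2$. Since $\rho_t\le1\le\rho_0/\delta$, the bounds hold at time $t$. $\square$

The third lemma produces the tower. Let $\psi(x)=e^x-1$, and note that
$$
\psi(x)\ge x(1+x/2)\quad(x\ge0),\qquad\psi(1+x)\ge1+e^x\quad(x\ge1/2). \tag{13}
$$

**Lemma 4.** *For $1\le k\le h$ and $0\le t<T$, let $\alpha_k(t)\ge0$ satisfy $\sum_k\alpha_k(t)\le1$. Put $F_k(t)=\sum_{s<t}\sum_{i\le k}\alpha_i(s)$, with $F_0=0$. If $\alpha_k(t)\ge\Delta_te^{F_{k-1}(t)}$ for all $k,t$, where $\Delta_t>0$, then*
$$
T\ge\psi^{(h-1)}\Big(e^{-1}\sum_{t<T}\Delta_t\Big).
$$

*Proof.* Place time $t$ at the point $x=e^{-1}\sum_{s<t}\Delta_s$, and interpolate each $F_k$ linearly in $x$. Each $F_k$ increases by at most 1 per step. So on the $t$-th interval,
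$$
\frac{d}{dx}(F_k-F_{k-1})=\frac{e\,\alpha_k(t)}{\Delta_t}\ge e^{F_{k-1}(x)}.
$$
The functions $\psi_k=\psi^{(k-1)}$ vanish at 0 and have derivatives $\exp(\psi_1+\dots+\psi_{k-1})$. By induction on $k$, $F_k\ge\psi_1+\dots+\psi_k$. At the final point, $F_h\le T$. $\square$

We can now prove Theorem 3. Let $T=T(\varepsilon)$, which is finite by Theorem 2. For $t<T$,
$$
\|r_t\|^2=\|f_t-y^*\|^2+\|y-y^*\|^2\ge\delta^2.
$$
If $h\ge1/\delta$, then $p_1(0)\le R_0$, so Lemma 3 applies with $L=1$. It gives the bound on $E_t$. After decreasing $q$, it also gives
$$
p_1(t)\le2\delta^{-2}G_1(0)/S_t\le2\delta^{-2}R_t\le1/2\qquad(t<T).
$$
By Lemma 1(b), $d_{t+1}\ge d_te^{-Cp_1(t)}$. Since $d_T\le\varepsilon$, it follows that
$$
\sum_{t<T}G_1(0)/S_t\ge c\log(d_0/\varepsilon). \tag{14}
$$

Let $c_0\le1$ be a valid constant in Lemma 2(a). For $J<j\le J+h$,
$$
p_j(t)=\frac{G_j(t)}{S_t}\ge\frac{\delta G_1(0)}{S_t}\exp\Big(c_0\sum_{s<t}\ \sum_{j<i\le J+h}p_i(s)\Big).
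$$
So Lemma 4 applies with $\alpha_k=c_0p_{J+h+1-k}$ and $\Delta_t=c_0\delta G_1(0)/S_t$. With (14), it gives $T\ge\psi^{(h-1)}(c\log(d_0/\varepsilon))$.

Recall that $\log(d_0/\varepsilon)\ge\log2$. By the first inequality in (13), $O(1)$ applications of $\psi$ raise the argument above $1+\log(d_0/\varepsilon)$. By the second, every further application adds one exponential. $\square$

### Proof of Theorem 4

Constants may now depend on $X_0,Y,W_1,\mu$, but not on $N$ or $\varepsilon$.

*Reduction to chains.* We decouple the network as in Saxe, McClelland, and Ganguli (2014). Both algorithms commute with orthogonal changes of basis in the hidden and output layers. So we may assume that $W_2=\dots=W_{N-1}=I$ and that $YZ^T$ is rectangular diagonal, with diagonal entries $\sigma_k\in(0,1]$.

Let $z_k,y_k,y_k^*$ be the rows of $Z,Y,Y^*$, with $y_k=y_k^*=0$ beyond the number of outputs. In both of the cases allowed by the theorem, the spaces $\mathcal V_k=\operatorname{span}(z_k,y_k,y_k^*)$ are mutually orthogonal and invariant under $\Pi$.

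Suppose that $W_2,\dots,W_N$ are diagonal and that row $k$ of $W_1X_0$ lies in $\mathcal V_k$. Then Step 1 separates by rows and puts row $k$ of each $X_j$ in $\mathcal V_k$. These rows are orthogonal, so Step 2 separates as well and preserves the structure. The rows stay nonzero by Theorem 1, so the regressions have unique solutions. Rows beyond the number of outputs never change.

In the first iteration $W_N=0$. So the hidden activations equal $Z$, $X_N=Y/(1+\mu)$, and only $W_N$ changes. Afterwards, output $k$ is computed by a chain with
$$
w_2=\dots=w_{N-1}=1,\qquad w_N=\rho=\frac{\sigma_k}{1+\mu},\qquad\cos\theta=\sigma_k.
$$
The errors of these chains are orthogonal. Hence the spectral-norm error is the largest error of a chain, and some chain has $d=d_0$.

*Lower bounds.* In that chain $G_1=\dots=G_{N-1}\le G_N$, and all $G_j$ lie between two positive constants. So for any fixed $q$, we have $1-P_J\le q$ with $J=N-h$, $h=\lfloor c'N\rfloor$, a small $c'>0$, and large $N$.

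Theorem 3 with $\delta=\min(\rho,d_0/2)$ bounds $T(d_0/2)$, and $T(\varepsilon)\ge T(d_0/2)$. If $Y\ne Y^*$, we take $\delta=\min(\rho,\|y-y^*\|)$ instead, and Theorem 3 applies to every $\varepsilon\le d_0/2$. Replacing $d_0/\varepsilon$ by $1/\varepsilon$ costs $O(1)$ exponentials.

*Upper bound.* Apply Theorem 2 to each chain, with accuracy $\varepsilon/2$ and $\Lambda=O(N+1/\varepsilon)$. With one output this suffices. With several, $y=y^*$ in every chain. Once $\|f-y\|\le\varepsilon/2$, we have $\sin\theta\le\varepsilon/2$ and $\rho,\cos\theta\in[1-\varepsilon/2,1]$. By Lemma 1 these bounds persist, so the error of that chain stays below $\varepsilon$.

*Gradient descent.* The same orthogonality keeps gradient descent diagonal. Since $X_0X_0^T=I$, it acts on each output as gradient descent on $\ell=\frac12\|gz-y^*\|^2$, where $g=w_2\cdots w_N$. By symmetry, $w_2,\dots,w_{N-1}$ have a common value $w$. Write $v=w_N$ and $\sigma=\sigma_k$, and let $\eta=c/N^2$ be the step size. Following the balancedness argument of Du, Hu, and Lee (2018), we show by induction that $w>0$ and
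$$
\ell\le\tfrac12\|y^*\|^2,\qquad|w^2-v^2-1|\le1/N,\qquad\big|\|z\|^2-v^2-1\big|\le1/N. \tag{15}
$$

Under (15), $w^{N-2}\ge1/2$, $\|z\|^2\ge1/2$, and $|g|\|z\|\le2$. So $g$, $v$, and $\|z\|$ are $O(1)$. If $v^2\le1/N$, then $w^{N-2}\le e$. Otherwise $w^{N-2}=|g/v|=O(\sqrt N)$.

Hence, within distance $1/N$ of the iterate, every partial product of $\|z\|,w_2,\dots,w_N$ is $O(\sqrt N)$, and the full product is $O(1)$. There, $\|\nabla\ell\|=O(N)$ and $\|\nabla^2\ell\|_2=O(N^2)$. For small $c$, a step stays in this ball and decreases $\ell$ by at least $\frac\eta2\|\nabla\ell\|^2$.

Since $w_j\partial_{w_j}\ell=\langle z,\nabla_z\ell\rangle$ for all $j$, a step changes $w^2-v^2$ and $\|z\|^2-v^2$ by at most $\eta^2\|\nabla\ell\|^2$. These changes sum to at most $\eta\le1/N$, which closes the induction.

We also have $\langle z,y^*\rangle\ge\sigma\|z\|$ throughout. Indeed, this inequality and (15) imply $g\ge0$, so the update $z\leftarrow(1-\eta g^2)z+\eta gy^*$ does not increase the angle to $y^*$.

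If $g\|z\|\ge\sigma/2$, then $\|\nabla_z\ell\|^2=2g^2\ell=\Omega(\ell)$. Otherwise $|\partial_v\ell|\ge w^{N-2}\|z\|\sigma/2=\Omega(1)$. In both cases a step multiplies $\ell$ by at most $1-\Omega(\eta)$, which proves part 3. $\square$

### Proof of Theorem 5

Write $\approx$ for equality up to a factor $e^{o(N)}$, uniformly in $j$. Initially,
$$
S\approx1,\qquad P_j\approx G_j\approx e^{-2\lambda(N-j)},\qquad\rho\approx e^{-\lambda N}.
$$
In particular $\rho\le1$ for large $N$. Since $\theta$ is acute, $\|u_j\|$ is within a constant factor of $\max(\rho,P_j)$. So Lemma 1(a) shows that, after one iteration, $\rho\approx1$ and
$$
G_j\approx\frac{e^{-2\lambda(N-j)}}{\max(e^{-2\lambda N},\,e^{-4\lambda(N-j)})}=e^{2\lambda\min(j,\,N-j)}. \tag{16}
$$

In the second iteration all $\|u_j\|\approx1$, so (16) persists. Moreover $P_N\to1$ in that iteration, so afterwards $\rho\ge\frac12\cos\theta_0$. In both iterations $p_1/\rho\approx e^{-\lambda N}$, so $d_2=(1-o(1))d_0\ge2\varepsilon$ by Lemma 1(b).

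We restart the clock at this point. The chain is $\delta$-regular for $\delta=\min(\varepsilon,\frac12\cos\theta_0)$, which does not depend on $N$. Fix $\eta\in(0,1/8)$ and let
$$
L=\lfloor(\tfrac12-2\eta)N\rfloor,\qquad J=\lceil(\tfrac12+\eta)N\rceil,\qquad J+h=\lfloor(1-\eta)N\rfloor.
$$
By (16), $Q\approx R\approx e^{-2\lambda\eta N}$ and $P_L\approx e^{-4\lambda\eta N}$. For large $N$ we also have $G_j\ge G_1$ for $J<j\le J+h$. Theorem 3 gives
$$
\log^*T(\varepsilon)\ge(\tfrac12-2\eta)N-O(1).
$$

For the upper bound, use the proof of Theorem 2 with $\Lambda=e^{2\lambda N}$. By Lemma 3, $G_j(t)\le2\delta^{-2}\Lambda$ for $j\le L$. Therefore
$$
T=H_L+\sum_{t<T}P_L(t)\le H_L+2\delta^{-2}N\Lambda\tau.
$$
By (7) and (8),
$$
\log^*T(\varepsilon)\le N-L+\log^*\Lambda+O(1)=(\tfrac12+2\eta+o(1))N.
$$
Since $\eta$ is arbitrary, the theorem follows. $\square$

### Proof of Theorem 6

*Normalization.* Let $\phi'(s_0)>0$. Write the activations as $\phi(s_0)+\alpha x$ and the pre-activations as $s_0+\alpha s/\phi'(s_0)$. Because the layers have biases, this preserves the form of (2), up to a factor $\alpha^2$ and with penalty $\mu/\phi'(s_0)$. We rename this penalty $\mu$.

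Below, $O(\cdot)$ depends only on $\mu$, and $\eta>0$ is sufficiently small in terms of $\mu$. Taking $\alpha$ small, we may assume that $\phi(0)=0$ and that all difference quotients of $\phi$ on $[-10,10]$ are within $\eta/N$ of 1. For now, redefine $\phi$ to have slope 1 outside this interval. The letter $D$ denotes element-wise multiplication by difference quotients of $\phi$, which may differ between occurrences.

Let $s_j$ be the pre-activation of layer $j$. Define $g_j,G_j,S,p_j,P_j$ as for chains, and let $\kappa_j=w_j'/w_j$. Define the residuals and *currents*
$$
e_j=g_j(X_j-\phi(s_j))\quad(j\le N),\qquad e_{N+1}=y-X_N,\qquad I_j=e_j/p_j.
$$

*Construction.* Let $X_0$ be the $3\times3$ identity matrix. Choose zero-mean vectors $y,z\in\mathbb R^3$ with $\|y\|=1$ and $\|z\|^2=\langle y,z\rangle=1/2$. Put $r_0=y-z$. Then $r_0\perp z$ and $\|r_0\|^2=\langle r_0,y\rangle=1/2$. The labels can be fitted exactly by taking $w_j=1$, zero biases, and $W_1=(\phi^{-1})^{(N)}(y)$.

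Let $M=\sqrt N/\eta$. Start with zero biases and
$$
W_1=\phi^{-1}(z),\qquad w_2=M^{2-N},\qquad w_3=\dots=w_N=M,
$$
$$
X_1=z,\qquad X_N=y-p_{N+1}r_0,\qquad X_{j-1}=\phi^{-1}(X_j)/M\quad(3\le j\le N).
$$
Let $\tau_t=\sum_{t'<t}1/S_{t'}$, and let $T\le\infty$ be the first time with $\tau_T>\eta$. We claim that at every time $t\le T$,
$$
\begin{gathered}
w_j\ge M\ \ (j\ge3),\qquad\tfrac12\le g_1\le2,\qquad\|I_j\|\le1\ \ (1\le j\le N+1),\\
\|I_2-r_0\|\le\sqrt\eta,\qquad\|I_{N+1}-r_0\|\le0.01.
\end{gathered} \tag{17}
$$
The conditions on the weights imply $1/S\le1-p_2=O(N/M^2)=O(\eta^2)$. Initially $I_2=r_0+O(\eta)$, $I_{N+1}=r_0$, and the other currents vanish, so (17) holds. Assume that it holds up to a time $t<T$.

*The sweeps.* Let $\Delta$ denote the change since the beginning of iteration $t$. Then
$$
g_1\Delta X_1=\Delta e_1,\qquad g_j\Delta X_j=Dg_{j-1}\Delta X_{j-1}+\Delta e_j,\qquad\Delta X_N=-\Delta e_{N+1}.
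$$
Solve these equations backwards from $j=N$. As long as all currents have norm at most 2, we obtain
$$
g_j\Delta X_j=O(1-P_j)\ \ (j\ge2),\qquad\Delta X_1=O(1/S),\qquad\Delta I_2=O(\eta). \tag{18}
$$

Updating $X_j$ changes only $I_j$ and $I_{j+1}$. The optimality condition says that their new values satisfy $I_j^+=DI_{j+1}^+$. The definition of the residuals gives $Dp_j(I_j^+-I_j)+p_{j+1}(I_{j+1}^+-I_{j+1})=0$. Hence both new values equal
$$
\frac{p_jI_j+p_{j+1}I_{j+1}}{p_j+p_{j+1}}+O(\eta/N)\max(\|I_j\|,\|I_{j+1}\|).
$$
So a sweep that starts with currents of norm at most 1 keeps them below 2. By (18), $I_2=r_0+O(\sqrt\eta)$ throughout the sweep.

The updates of $X_1$ and $X_2$ pass this estimate to $I_1$ and $I_3$. For $3\le j<N$ we have $p_{j+1}/p_j\le M^{-2}$, so updating $X_j$ passes it on to $I_{j+1}$, with an extra error $O(\eta/N)$. The last update averages $I_N$ and $I_{N+1}$ in the ratio $1:\mu$. Therefore, after the sweep,
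$$
\|I_j-r_0\|\le0.01\,\frac{\mu}{1+\mu}+O(\sqrt\eta)\qquad(1\le j\le N+1). \tag{19}
$$
For small $\eta$ the right-hand side is below $0.01$. So the argument repeats, and (19) holds after every sweep. Summing (18) over the iterations gives $X_1=z+O(\eta)$.

*The weight update.* Here let $u_j$ be $g_jX_j$ minus its mean, and let $\bar e_j$ be $e_j$ minus its mean. The function $\phi(s)-s$ is $(\eta/N)$-Lipschitz, so
$$
u_j-u_{j-1}=\bar e_j+O(\eta/N)\|u_{j-1}\|\qquad(2\le j\le N).
$$
Since $u_N=y-\bar e_{N+1}$, we get $u_j=y+O(\eta)$ for $j\ge2$. Also $u_1=g_1z+O(\eta)$ and $\bar e_2=y-g_1z+O(\eta)$.

The first layer is refitted exactly, so $I_1'=0$. For $2\le j\le N$, let $\Pi_j$ project onto $\operatorname{span}(\mathbf 1,u_{j-1})$. The vector $\xi_j=g_j(s_j'-s_j)$ lies in this span, and its component along $u_{j-1}$ is $(\kappa_j-1)u_{j-1}$. The optimality condition is $\Pi_j(e_j-D\xi_j)=0$, so $\xi_j=\Pi_je_j+O(\eta p_j)$. Hence
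$$
\kappa_j=1+p_j\Big(\frac{\langle I_j,u_{j-1}\rangle}{\|u_{j-1}\|^2}+O(\eta)\Big),\qquad e_j'=\frac{g_j'}{g_j}\big(e_j-\Pi_je_j+O(\eta p_j)\big).
$$
For $j\ge3$, (19) and $\langle r_0,y\rangle=1/2$ give
$$
e^{0.4p_j}\le\kappa_j\le e^{p_j}. \tag{20}
$$
For $j=2$, we get $\kappa_2=1/g_1+O(\eta)$ and $e_2-\Pi_2e_2=r_0+O(\eta)$.

It follows that $g_1'$, $S'/S$, and $g_j'/g_j$ for $j\ge2$ are all $1+O(\eta)$. Therefore
$$
\|I_j'\|\le\|I_j\|+O(\eta),\qquad I_2'=r_0+O(\eta),\qquad I_{N+1}'=I_{N+1}+O(\eta).
$$
Together with (19) and (20), this proves (17) at time $t+1$.

*The network does not learn.* Let $\hat X_j$ be the forward pass. Then $g_1(X_1-\hat X_1)=e_1$ and
$$
g_j(X_j-\hat X_j)=Dg_{j-1}(X_{j-1}-\hat X_{j-1})+e_j.
$$
By (17), $y-f=e_2+O(\eta)=r_0+O(\sqrt\eta)$ at every time $t\le T$. So the error stays above $90\%$ of its initial value.

We now undo the redefinition of $\phi$. By (18) and (20), an iteration moves $X_j$, for $j\ge2$, by $O(1/g_j-1/g_j'+1/S)$. These movements sum to $O(\eta)$. So all activations have norm at most 2. By the bounds on the currents, all pre-activations, including those of the forward pass, stay inside $(-10,10)$. Each block subproblem is convex and is unchanged near its solution. Hence the run is the same for the original $\phi$.

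*The length of the stall.* If $T$ is finite, (20) gives, for $2\le j<N$,
$$
p_j(t)\ge\frac{M^2}{\mu S_t}\exp\Big(0.8\sum_{t'<t}\ \sum_{j<i<N}p_i(t')\Big).
$$
Apply Lemma 4 with $h=N-2$, $\alpha_k=0.8\,p_{N-k}$, and $\Delta_t=0.8M^2/(\mu S_t)$. For small $\eta$ we have $\sum_{t<T}\Delta_t\ge0.8N/(\mu\eta)\ge101e$. By (13),
$$
T\ge\psi^{(N-3)}(101)\ge\exp^{(N-3)}(100).\qquad\square
$$
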